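# Convergence and non-convergence of the discretized Coulomb friction model

Claude

*Autonomous unpublished manuscript*

**Abstract** The discretized Coulomb friction model is a quasi-variational inequality which is solvable for every friction coefficient. We ask whether its solutions approximate solutions of the continuous problem. We consider a homogeneous isotropic polyhedral body with Poisson ratio $\nu\in[0,1/2)$, a flat contact zone, and linear finite elements with nodal contact conditions. In dimension two, on quasi-uniform meshes and for every friction coefficient, each sequence of discrete solutions has a subsequence converging in $H^1$ to a solution. In dimension three this is false. If the coefficient exceeds $\alpha_*=2\sqrt{2(1-\nu)(1-2\nu)}$, there are quasi-uniform meshes and discrete solutions whose limits receive a force from the foundation without touching it. Convergence of subsequences holds on all shape-regular meshes below an explicit bound, whose ratio to $\alpha_*$ tends to one as $\nu\to1/2$.

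**Keywords** Quasi-variational inequalities · Coulomb friction · Finite elements · Spurious solutions

**Mathematics Subject Classification** 49J40 · 65N30 · 74M10

## 1 Introduction and preliminaries

Let $n\in\{2,3\}$ and let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain. Let $\Gamma_D$ and $\Gamma_C$ be disjoint nondegenerate closed polygons (segments if $n=2$) in $\partial\Omega$. We assume that $\Gamma_C\subset\{x_n=0\}$ and that $\Omega$ lies locally above $\Gamma_C$. Vectors are written $v=(v',v_n)$. For constants $\mu>0$ and $\lambda\ge0$, put

$$a(u,v)=\int_\Omega 2\mu\,\varepsilon(u):\varepsilon(v)+\lambda\operatorname{div}u\operatorname{div}v,\qquad \varepsilon(u)=\tfrac12(\nabla u+\nabla u^T).$$

The Poisson ratio is $\nu=\lambda/(2\lambda+2\mu)$. Let $V=\{v\in H^1(\Omega;\mathbb R^n):v=0\text{ on }\Gamma_D\}$. The data are a load $\ell\in V^*$, a displacement $d\in\mathbb R^n$ of $\Gamma_D$, and a friction coefficient $\alpha\geq0$.

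We consider the Signorini problem with Coulomb friction: Find $u\in d+V$ such that, with $r=a(u,\cdot)-\ell$,

$$u_n\ge0\text{ on }\Gamma_C,\qquad r(v)\ge0\ \text{ for all }v\in V\text{ with }v_n\ge\alpha|v'|\text{ on }\Gamma_C,\tag{1.1}$$

$$r(u+\alpha|u'|e_n)=0.\tag{1.2}$$

By (1.1), $r(v)$ depends only on the trace of $v$ on $\Gamma_C$. This extends $r$ to $H^1$ and gives (1.2) a meaning. The contact pressure is the nonnegative functional $p(\varphi)=r(\varphi e_n)$. Under (1.1), condition (1.2) splits into $p(u_n)=0$ and $r((u',0))=-\alpha p(|u'|)$. Thus we have the problem of Duvaut and Lions [5], in the complementarity form of [4].

Let $X_h$ be the space of continuous piecewise affine vector fields on a conforming simplicial mesh of size $h$ which resolves $\Gamma_D$ and $\Gamma_C$. Let $V_h=X_h\cap V$, and let $\mathcal N_h$ be the set of nodes in $\Gamma_C$. A *discrete solution* is a field $u_h\in d+V_h$ for which there are forces $r_x=(t_x,p_x)$, $x\in\mathcal N_h$, with

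$$a(u_h,v)-\ell(v)=R_h(v):=\sum_{x\in\mathcal N_h}r_x\cdot v(x)\quad\text{for all }v\in V_h,\tag{1.3}$$

$$\begin{gathered}p_x\ge0,\qquad u_{h,n}(x)\ge0,\qquad p_xu_{h,n}(x)=0,\\ |t_x|\le\alpha p_x,\qquad t_x\cdot u_h'(x)=-\alpha p_x|u_h'(x)|.\end{gathered}\tag{1.4}$$

Discrete solutions exist by the following theorem of Nguyen, which extends a result of Kočvara and Outrata [13].

**Theorem 1.1** [16, Theorem 2.2] *Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $F:\mathbb R^m\to\mathbb R^m$ be Lipschitz and strongly pseudomonotone on $C$. Let $K:\mathbb R^m\rightrightarrows\mathbb R^m$ have closed convex values, with $K(C)\subset C$ and $\bigcap_{y\in C}K(y)\ne\emptyset$. Suppose that, for each $z$, the projection $P_{K(y)}[z]$ is continuous in $y$ on an open set containing $C$. Then some $y\in K(y)$ satisfies $\langle F(y),s-y\rangle\ge0$ for all $s\in K(y)$.*

Indeed, let $F$ send the forces $(r_x)$ to the values on $\mathcal N_h$ of the solution of (1.3). This map is affine and strongly monotone. Then (1.4) is the quasi-variational inequality for $F$ and

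$$K((r_x))=\{(s_x):s_{x,n}\ge0,\ |s_x'|\le\alpha|r_{x,n}|\}.$$

For $n=2$ this is, up to a sign, the set-valued mapping in [16, Example 2.2]. The advantage of Theorem 1.1 over contraction arguments is that it imposes no bound on $\alpha$. It does not say whether the solutions so obtained are related to (1.1)–(1.2).

We say that a sequence of meshes with $h\to0$ is *convergent* if, for all $\ell$ and $d$, every sequence of discrete solutions has a subsequence converging strongly in $H^1$ to a solution of (1.1)–(1.2).

The continuous problem was solved for small $\alpha$ in [6,10,15]. Ballard and Iurlano [1] removed the smallness condition in plane isotropic elasticity. Convergence of discrete solutions was studied by Haslinger [8] for small friction. Hild and Renard [9] obtained an error estimate under the smallness and regularity hypotheses of the uniqueness criterion in [18]. We know of no earlier convergence theorem for (1.3)–(1.4) with unrestricted $\alpha$, and of no earlier example in which convergence fails.

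Our aim is to supply both. Put

$$\alpha_0=\frac{4\sqrt{\mu(\lambda+\mu)}}{4\lambda+3\mu},\qquad \alpha_*=\frac{2\sqrt{\mu(\lambda+2\mu)}}{\lambda+\mu}.$$

We prove the following statements, in which quasi-uniformity includes shape regularity.

- If $n=2$, quasi-uniform meshes are convergent for every $\alpha$ (Theorem 2.1).
- If $n\in\{2,3\}$, shape-regular meshes are convergent for $\alpha<\alpha_0$, and also below a second bound asymptotic to $\alpha_*$ as $\nu\to1/2$ (Theorem 2.2).
- If $n=3$ and $\alpha>\alpha_*$, some quasi-uniform meshes of a cube are not convergent (Theorem 2.3).

Several earlier ideas are used. Theorem 2.1 carries over to the discrete model the mechanism of [1], that in the plane the coupling between normal and tangential effects is weakly continuous on the relevant measures. The use of the slip direction as a multiplier in Theorem 2.2 is related to [18]. Theorem 2.3 combines the wedging of a single node, known from finite-dimensional examples [2,12], with the critical scaling of Cioranescu and Murat [3].

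We end this section with two standard results. We write $\|\cdot\|_s$ for the $H^s(\Omega)$ norm, $\|\cdot\|$ for the $L^2$ norm, and $I_h$ for nodal interpolation.

**Lemma 1.1** (see [17,19]) *On shape-regular meshes with $h\to0$:*

(a) *$I_hv\to v$ in $H^1$ for Lipschitz $v$, and $\|v-I_hv\|_1\le Ch\|v\|_2$ for $v\in H^2$;*

(b) *$\|Wv_h-I_h(Wv_h)\|_1\le C_Wh\|v_h\|_1$ for $v_h\in X_h$ and smooth matrix fields $W$;*

(c) *there are uniformly bounded linear maps $S_h:H^1\to X_h$ with $S_hv\to v$ in $H^1$ and $\|v-S_hv\|_{L^2(\partial\Omega)}\le Ch^{1/2}\|v\|_1$.*

**Lemma 1.2** (Flamant's solution; see [11,14]) *Let $J\subset\mathbb R$ be a compact interval of length less than one, and let $k=-\log|\cdot|$. For $\pi\in H^{-1/2}(\mathbb R)$ supported in $J$, there is a displacement $Z\pi$ of the upper half-plane, linear in $\pi$, such that $a(Z\pi,v)=\langle\pi,v_2\rangle$ for all $H^1$ fields $v$ of bounded support. Here $a$ is integrated over the half-plane. The trace of $Z\pi$ is*

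$$(c_1\operatorname{sgn}*\pi,\ c_2\,k*\pi),\qquad c_1\in\mathbb R,\quad c_2>0.$$

*For $s=1,2$, the map $Z$ is bounded from $H^{s-3/2}$ to $H^s$ of any half-disc. Moreover, $\langle\pi,k*\pi\rangle^{1/2}$ is a Hilbert norm on these $\pi$, equivalent to the $H^{-1/2}$ norm.*

## 2 Main results

We first reduce convergence to a local statement about the pressure. We then verify this statement in two situations, and finally construct the counterexample.

### 2.1 Limits of discrete solutions

In this subsection, $u_h$ are discrete solutions on shape-regular meshes with $h\to0$. We call a ball $B$ *admissible* if it is centered on $\Gamma_C$, has diameter less than one, and satisfies $B\cap\Omega=B\cap\{x_n>0\}$ and $B\cap\partial\Omega\subset\Gamma_C$.

**Lemma 2.1** *Along a subsequence, $u_h\rightharpoonup u$ in $H^1$, where $u\in d+V$ satisfies (1.1). For $v_h\in X_h$,*

$$|R_h(v_h)|\le C\|v_h\|_1,\qquad R_h(v_h)\to r(v)\ \text{ if }v_h\to v\text{ in }H^1.\tag{2.1}$$

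*If $W$ is the identity, or a smooth matrix field supported in an admissible ball, then $w_h=u_h-u$ satisfies*

$$a(w_h,Ww_h)=R_h(Wu_h)-r(Wu)+o(1).\tag{2.2}$$

*Proof* Take a smooth function $\chi$ equal to one near $\Gamma_C$ and to zero near $\Gamma_D$. Test (1.3) with $u_h-I_h((1-\chi)d)$. Since $R_h(u_h)\le0$, Korn's inequality bounds $u_h$ in $H^1$. Any weak limit belongs to $d+V$ and has $u_n\ge0$ on $\Gamma_C$.

If $v\in V$ is Lipschitz and $v_n\ge\alpha|v'|$ on $\Gamma_C$, then $R_h(I_hv)\ge0$, and so $r(v)\ge0$. Such fields are dense in the cone in (1.1). To see this, write $v=(v',\alpha|v'|+\psi^+-\psi^-)$, where $\psi=v_n-\alpha|v'|$. Approximate $v'$ by smooth fields and $\psi^+$ by nonnegative Lipschitz functions, all vanishing on $\Gamma_D$. Approximate $\psi^-$ by smooth functions vanishing on $\Gamma_C\cup\Gamma_D$. This proves (1.1).

Testing with $I_h(\chi v_h)$ and using Lemma 1.1(b) gives (2.1). For (2.2), test with $u_h-I_h((1-\chi)d)$ or with $I_h(Wu_h)$, respectively, and substitute $u_h=u+w_h$. The terms linear in $w_h$ tend to zero. □

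We fix this subsequence from now on.

**Lemma 2.2** *For each $\epsilon>0$ there is a smooth field $e:\mathbb R^n\to\mathbb R^{n-1}$, vanishing near the relative boundary of $\Gamma_C$, such that $|e|\le1$ and $p(|u'|-e\cdot u')<\epsilon$.*

*Proof* The relative boundary is a finite union of simplices of codimension two, so it has zero capacity. Hence there are smooth functions $0\le\zeta_j\le1$ which vanish near it and tend to one in $H^1(\Omega)$. For a smooth field $v$ and $s>0$, put $e^j=\zeta_jv'/(|v'|^2+s^2)^{1/2}$. Positivity and continuity of $p$ give

$$\limsup_{j\to\infty}p(|u'|-e^j\cdot u')\le2p(|u'-v'|)+s\,p(1).$$

Take $v$ close to $u$ in $H^1$ and $s$ small. □

**Proposition 2.1** *Suppose that*

$$\sum_xp_x\,\theta(x)\cdot u_h'(x)\to p(\theta\cdot u')\tag{2.3}$$

*for every smooth $\mathbb R^{n-1}$-valued field $\theta$ supported in an admissible ball. Then $u$ solves (1.1)–(1.2) and $u_h\to u$ in $H^1$.*

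*Proof* By a partition of unity, (2.3) holds for the fields $e$ of Lemma 2.2. Therefore $\liminf\sum_xp_x|u_h'(x)|\ge p(|u'|)$. By (1.4), (2.2) and (1.1),

$$0\le\limsup a(w_h,w_h)\le-\alpha p(|u'|)-r(u)=-r(u+\alpha|u'|e_n)\le0.$$

Both assertions follow. □

### 2.2 Convergence in the plane

**Theorem 2.1** *Let $n=2$. For every $\alpha\ge0$, every quasi-uniform sequence of meshes with $h\to0$ is convergent.*

*Proof* Let $\theta$ be supported in an admissible ball $B$. Choose $\eta\in C_c^\infty(B)$ with $\eta\ge0$ and $\eta=1$ on the support of $\theta$. We verify (2.3).

*Step 1. The nodal forces are small.* We claim that

$$\epsilon_h^2:=\sum_x|r_x|^2\to0.\tag{2.4}$$

By (2.1), $\sum_xp_x$ is bounded, so it suffices to show that $\max_xp_x\to0$. Otherwise, along a subsequence, there are nodes $x_h\to x_0$ with $p_{x_h}\ge c>0$. Then $p(\varphi)\ge c$ for all smooth $\varphi\ge0$ equal to one near $x_0$. Such functions can have arbitrarily small $H^1$ norm, a contradiction.

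*Step 2. Smoothing the forces.* Let $\rho_h(s)=h^{-1}\rho(s/h)$, where $\rho\ge0$ is a smooth mollifier supported in $[-1,1]$. Identify the line $\{x_2=0\}$ with $\mathbb R$, and put

$$f_h=(\tau_h,\pi_h)=\sum_x\eta(x)r_x\,\rho_h(\cdot-x).$$

For small $h$, these functions are supported in a fixed compact interval $J\subset B\cap\Gamma_C$. They are bounded in $L^1$, and $|\tau_h|\le\alpha\pi_h$. By quasi-uniformity, the intervals $[x-h,x+h]$ have bounded overlap. Thus

$$\|f_h\|_{H^s(\mathbb R)}\le Ch^{-1/2-s}\epsilon_h,\qquad0\le s\le1.\tag{2.5}$$

The oscillation of $v_h\in X_h$ on such an interval is at most $C$ times the $L^2$ norm of $\nabla v_h$ on the triangles meeting it. The Cauchy–Schwarz inequality gives

$$\Big|\int f_h\cdot v_h-R_h(\eta v_h)\Big|\le C\epsilon_h\|\nabla v_h\|.\tag{2.6}$$

For $v\in H^1$, write $v=S_hv+(v-S_hv)$. Then (2.1), (2.5), (2.6) and Lemma 1.1 show that $\int f_h\cdot v\to r(\eta v)$. Hence $f_h\rightharpoonup f=(\tau,\pi)$ in $H^{-1/2}(\mathbb R)$, where $\langle f,v\rangle=r(\eta v)$. The convergence also holds weakly in the sense of measures.

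*Step 3. A reciprocity identity.* Put $z_h=Z\pi_h$ and $z=Z\pi$. Then $z_h\rightharpoonup z$ in $H^1(B\cap\Omega)$. By (2.5),

$$h\|z_h\|_{H^2(B\cap\Omega)}\le C\epsilon_h\to0.$$

So the interpolation errors of $\eta z_h$, and of $z_h$ near $J$, tend to zero in $H^1$. Testing (1.3) with $I_h(\eta z_h)$ and using (2.6), we obtain

$$a(u_h,\eta z_h)=\ell(\eta z_h)+\int f_h\cdot z_h+o(1).$$

On the other hand, Lemma 1.2, Lemma 1.1(b), (2.6) and (1.4) give

$$a(z_h,\eta u_h)=\int\pi_h\,\eta u_{h,2}=\sum_x\eta(x)^2p_xu_{h,2}(x)+o(1)=o(1).$$

In the difference $a(u_h,\eta z_h)-a(z_h,\eta u_h)$, the products of $\nabla u_h$ with $\nabla z_h$ cancel. By Rellich's theorem, this difference converges to

$$a(u,\eta z)-a(z,\eta u)=\ell(\eta z)+\langle f,z\rangle-p(\eta^2u_2).$$

Since $p(\eta^2u_2)\ge0$, it follows that

$$\lim\int f_h\cdot z_h\le\langle f,z\rangle.\tag{2.7}$$

*Step 4. Compactness of the pressure.* The nonnegative measure $\pi$ lies in $H^{-1/2}$, so it has no atoms. The distribution functions of $\pi_h$ therefore converge uniformly. In other words, $z_{h,1}=c_1\operatorname{sgn}*\pi_h$ converges uniformly on $\mathbb R$ to the continuous function $z_1$. Hence

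$$\int\tau_hz_{h,1}\to\int z_1\,d\tau=\langle\tau,z_1\rangle,$$

where the last equality follows by mollifying $z_1$. Subtracting this from (2.7) yields

$$\limsup\langle\pi_h,k*\pi_h\rangle\le\langle\pi,k*\pi\rangle.$$

By Lemma 1.2, $\pi_h\to\pi$ strongly in $H^{-1/2}$. Finally, by (2.6),

$$\sum_xp_x\theta(x)u_{h,1}(x)=\int\pi_h\,\theta u_{h,1}+o(1)\to p(\theta u_1).$$

Proposition 2.1 completes the proof. □

### 2.3 Convergence below a bound independent of the mesh

We need Korn's inequality in a half-space with an explicit constant, and include a proof.

**Lemma 2.3** *Every $H^1$ field $z$ of bounded support on $\{x_n>0\}$ satisfies $\|\nabla z\|\le2\|\varepsilon(z)\|$ and*

$$\tfrac\mu2\|\nabla z\|^2\le a(z,z)\le2(\lambda+\mu)\|\nabla z\|^2.\tag{2.8}$$

*Proof* Take the Fourier transform in $x'$, with frequency $\omega\ne0$, and rescale $x_n$ so that $|\omega|=1$. The component of $\hat z'$ orthogonal to $\omega$ contributes a nonnegative term to $4\|\varepsilon(z)\|^2-\|\nabla z\|^2$. Put $\phi=i\omega\cdot\hat z'$ and $\psi=\hat z_n$, and denote $\partial_n$ by a dot. The remaining contribution is the integral over $(0,\infty)$ of

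$$\begin{aligned}&3|\phi|^2+3|\dot\psi|^2+|\dot\phi|^2+|\psi|^2-4\operatorname{Re}(\dot\phi\bar\psi)\\&\qquad=\Big|\dot\phi+\frac{3\phi-\psi}2\Big|^2+3\Big|\dot\psi+\frac{\phi+\psi}2\Big|^2-\frac32\partial_n|\phi+\psi|^2.\end{aligned}$$

This integral is nonnegative, which proves the first assertion. The Fourier transform also gives $\|\operatorname{div}'z'\|\le\|\nabla'z'\|$, so $\|\operatorname{div}z\|^2\le2\|\nabla z\|^2$. Now (2.8) follows. □

**Theorem 2.2** *Let $n\in\{2,3\}$ and put $\beta=\alpha+2\alpha^2$. Suppose that*

$$\text{(i)}\ \ \alpha<\alpha_0\qquad\text{or}\qquad\text{(ii)}\ \ \lambda\beta^2+8\mu\beta<4\mu.$$

*Then every shape-regular sequence of meshes with $h\to0$ is convergent.*

*Proof* Let $0\le\eta\le1$ be smooth and supported in an admissible ball. Given $\epsilon>0$, take $e$ from Lemma 2.2 and define the symmetric matrix field

$$W=\begin{pmatrix}I&\alpha e\\ \alpha e^T&1+2\alpha^2\end{pmatrix}.$$

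At a node with $r_x\ne0$ we have $u_{h,n}(x)=0$, and therefore

$$r_x\cdot Wu_h(x)=-\alpha p_x\big(|u_h'|-e\cdot u_h'\big)(x)\le0.$$

For the limit we have

$$Wu+\alpha(|u'|-e\cdot u')e_n=(u',\alpha|u'|)+u_n(\alpha e,1+2\alpha^2).$$

On $\Gamma_C$, both terms on the right lie in the cone $\{v_n\ge\alpha|v'|\}$. Hence $r(\eta^2Wu)\ge-\alpha\epsilon$. Put $z_h=\eta w_h$. By (2.2) and Rellich's theorem,

$$\limsup a(z_h,Wz_h)\le\alpha\epsilon.\tag{2.9}$$

We claim that, with $c>0$ independent of $e$,

$$a(z_h,Wz_h)\ge c\|\nabla z_h\|^2-o(1).\tag{2.10}$$

Write $Y=\nabla z_h$, and note that $\nabla(Wz_h)-WY\to0$ in $L^2$.

Suppose that (i) holds. The spectrum of $W$ lies between the positive numbers $\omega_\pm=1+\alpha^2\pm\alpha\sqrt{1+\alpha^2}$. From $(W-\omega_-)(\omega_+-W)\ge0$ we get the Kantorovich inequality

$$(Y,WY)_{L^2}\ge\frac{\|WY\|^2+\omega_+\omega_-\|Y\|^2}{\omega_++\omega_-}\ge\frac{\|Y\|\,\|WY\|}{\sqrt{1+\alpha^2}}.$$

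By (2.8), the symmetric form $a(z,v)-(\lambda+\frac54\mu)(\nabla z,\nabla v)_{L^2}$ is bounded in modulus by $(\lambda+\frac34\mu)\|\nabla z\|\|\nabla v\|$. Thus

$$a(z_h,Wz_h)\ge\Big(\frac{\lambda+\frac54\mu}{\sqrt{1+\alpha^2}}-\lambda-\frac34\mu\Big)\|Y\|\,\|WY\|-o(1).$$

The bracket is positive exactly when $\alpha<\alpha_0$, and $\|WY\|\ge\omega_-\|Y\|$. This gives (2.10).

Suppose that (ii) holds. The symmetric matrix $U=W-I$ has operator norm at most $\beta$ and Frobenius norm at most $\sqrt2\beta$. With $\varepsilon=\varepsilon(z_h)$,

$$\operatorname{tr}Y\,\operatorname{tr}(WY)=\operatorname{tr}\varepsilon\,(\operatorname{tr}\varepsilon+U:\varepsilon)\ge-\tfrac14(U:\varepsilon)^2\ge-\tfrac12\beta^2|\varepsilon|^2.$$

Also $\varepsilon:WY\ge|\varepsilon|^2-\beta|\varepsilon||Y|$. By Lemma 2.3,

$$a(z_h,Wz_h)\ge\big(2\mu-4\mu\beta-\tfrac12\lambda\beta^2\big)\|\varepsilon(z_h)\|^2-o(1),$$

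and (2.10) follows again.

Since $\epsilon$ is arbitrary, (2.9) and (2.10) show that $\eta u_h\to\eta u$ in $H^1$. By Lemma 1.1(b) and (2.1), condition (2.3) holds. Proposition 2.1 applies. □

### 2.4 Non-convergence in space

The next result shows that Theorem 2.1 has no three-dimensional analogue.

**Theorem 2.3** *Let $n=3$ and $\alpha>\alpha_*$. Let $\Omega=(-2,2)^2\times(0,4)$, let $\Gamma_D$ be its top face, and let $\Gamma_C=[-1,1]^2\times\{0\}$ and $\ell=0$. There are a vector $d$ with $d_3>0$, a quasi-uniform sequence of meshes with $h\to0$, and discrete solutions $u_h$ such that every weak cluster point $u$ satisfies*

$$u_3\ge d_3/2\ \text{ on }\Gamma_C,\qquad p(1)>0.$$

*In particular, no subsequence of $(u_h)$ converges, even in $L^2$, to a solution of (1.1)–(1.2).*

*Proof* *Step 1. A node which wedges.* Let $P=[A_1,A_2,A_3,D]$ be a tetrahedron with apex $D$ in $\{x_3>0\}$, whose base lies in $\{x_3=0\}$ and contains the origin $o$ in its relative interior. Split $P$ into the three tetrahedra $[o,A_j,A_{j+1},D]$, with indices modulo 3. Let $\phi$ be the hat function of $o$. Its stiffness matrix, defined by $a(\phi y,\phi\tilde y)=Gy\cdot\tilde y$, is

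$$G=\mu(\operatorname{tr}M)I+(\lambda+\mu)M,\qquad M=\int_P\nabla\phi\otimes\nabla\phi.$$

Put $\xi=(\sqrt\mu,0,\sqrt{\lambda+2\mu})/\sqrt{\lambda+3\mu}$. The linear map $L_sx=x+(s-1)(\xi\cdot x/\xi_1)e_1$ preserves $x_3$, and

$$\nabla(\phi\circ L_s)=\big(\nabla\phi+(s-1)\,\partial_1\phi\;\xi/\xi_1\big)\circ L_s.$$

If we replace $P$ by $L_s^{-1}P$ and let $s\to\infty$, then $M/\operatorname{tr}M\to\xi\otimes\xi$. A direct computation shows that $(\mu I+(\lambda+\mu)\xi\otimes\xi)e_1$ is a positive multiple of $(\alpha_*,0,1)$. Since $\alpha>\alpha_*$, we can fix $P$ and $d=-e_1+d_3e_3$, with $d_3>0$ small, so that

$$g:=-Gd\quad\text{satisfies}\quad|g'|<\alpha g_3.\tag{2.11}$$

This property is preserved when $P$ is dilated.

*Step 2. The meshes.* Start from the standard triangulation of the unit cubic grid, with six tetrahedra per cube. Fix one tetrahedron $T\subset\{x_3\geq0\}$ with a face in $\{x_3=0\}$, and take the centroid of this face as the origin $o$. Shrink $P$ so that its base lies in the relative interior of the face and $D$ lies in the interior of $T$. Triangulate the face so that the base of $P$ is one of the triangles and the edges of $T$ are not divided. Join $D$ to these triangles and to the other three faces of $T$. This gives a fixed triangulation of $T$ having $P$ as a cell.

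For $0<\delta\le1/2$, put $a_j=\delta A_j$ and divide the base of $P$ into the nine triangles

$$[o,a_j,a_{j+1}],\qquad[a_j,a_{j+1},A_{j+1}],\qquad[a_j,A_j,A_{j+1}].$$

Subdivide $P$ by joining the interior point $\delta D$ to these triangles and to the three lateral faces of $P$. The star of $o$ is then $\delta P$. We call $o$ the *tip* and all other nodes *ordinary*.

In what follows, $C$ is independent of $\delta$ and of the mesh size. A continuous piecewise affine function $v$ on this triangulation satisfies

$$|v(y)|\le C\|v\|_{H^1(T)}\ \text{ at ordinary nodes }y,\qquad|v(o)|\le C\delta^{-1/2}\|v\|_{H^1(T)}.\tag{2.12}$$

Indeed, each ordinary node other than the $a_j$ belongs to a cell whose volume is bounded below; for $\delta D$, use $[\delta D,D,A_1,A_2]$. The cell $[\delta D,a_j,A_j,A_{j+1}]$ has volume at least $\delta/C$, and $|a_j-\delta D|\le C\delta$. So $|v(a_j)-v(\delta D)|\le C\delta^{1/2}\|\nabla v\|_{L^2(T)}$. Scaling on $\delta P$ gives $|v(o)-v(\delta D)|\le C\delta^{-1/2}\|\nabla v\|_{L^2(T)}$.

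For $N\in\mathbb N$, put $H=1/N$ and $h=H^2$. Take the standard triangulation of $\Omega$ with grid spacing $h$. Tile $\Gamma_C$ by $4N^2$ squares of side $H$, and let $Q_i$ be the cubes standing on them. In each $Q_i$, choose one translate of $hT$ with a face on $\Gamma_C$ and subdivide it as above. Denote its tip by $o_i$. The resulting meshes are conforming, and for fixed $\delta$ they are quasi-uniform.

Let $Q$ be a box with sides between $H$ and $2H$, and let $v_Q$ denote the mean over $Q$. If a node $y$ belongs to a tetrahedron $\tilde T\subset\overline Q$ of the standard triangulation, then for $v\in X_h$,

$$|v(y)-v_Q|\le\begin{cases}Ch^{-1/2}\|\nabla v\|_{L^2(Q)}&\text{if $y$ is ordinary},\\ C(\delta h)^{-1/2}\|\nabla v\|_{L^2(Q)}&\text{if $y$ is a tip}.\end{cases}\tag{2.13}$$

This follows by scaling (2.12), since Hölder's and Sobolev's inequalities give $\|v-v_Q\|_{L^2(\tilde T)}\le Ch\|v-v_Q\|_{L^6(Q)}\le Ch\|\nabla v\|_{L^2(Q)}$.

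*Step 3. The candidate solutions.* Let $u_h$ minimize $a(v,v)$ among the fields $v\in d+V_h$ which vanish at all tips. Then (1.3) holds with forces $r_i$ at the tips and zero forces elsewhere. Put $v_h=u_h-d$. Let $m$ be the maximum of $|v_h|$ over the ordinary nodes lying in those standard tetrahedra which meet $\Gamma_C$.

Let $\phi_i$ be the hat function of $o_i$. On its support, $u_h-(1-\phi_i)d$ vanishes at $o_i$ and is bounded by $m$ at the four other nodes. Since $r_i\cdot y=a(u_h,\phi_iy)$, scaling gives

$$|r_i-\delta h\,g|\le C\delta h\,m.\tag{2.14}$$

It remains to show that $m$ is small. Set $\Lambda=\sqrt\delta\,(1+m)$. For $x\in\Gamma_C$ and $0<\rho\le1$, put $Q(x,\rho)=x+(-\rho,\rho)^2\times(0,\rho)$.

For $\varphi\in V_h$, the means of $\varphi$ over $Q_i$ and over its base differ by at most $CH^{-1/2}\|\nabla\varphi\|_{L^2(Q_i)}$. The base has area $h$. So (2.13) and (2.14) give

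$$|R_h(\varphi)|\le C(1+m)\Big(\delta\int_{\Gamma_C}|\varphi|+\sqrt{\delta h}\sum_i\|\nabla\varphi\|_{L^2(Q_i)}\Big).$$

Taking $\varphi=v_h$ yields $\|v_h\|_1\le C\Lambda$. If $\varphi$ vanishes on $\Omega\setminus Q(x,\rho)$ and $\rho\ge H$, then at most $C\rho^2/h$ cubes contribute, and $\int_{\Gamma_C}|\varphi|\le C\rho^{3/2}\|\nabla\varphi\|$. Hence, for such $\varphi$,

$$|R_h(\varphi)|\le C\Lambda\rho\|\nabla\varphi\|.\tag{2.15}$$

*Step 4. A uniform estimate.* We use a Campanato iteration (cf. [7]). Call $\psi\in X_h$ *free* in $Q(x,\rho)$ if $a(\psi,\varphi)=0$ for all $\varphi\in V_h$ vanishing on $\Omega\setminus Q(x,\rho)$. We claim that there is $\vartheta\in(0,1/2)$, depending only on $\lambda$ and $\mu$, with the following property. For $N\ge N_0(\delta)$, $x\in\Gamma_C$ and $H\le\rho\le1$, every field free in $Q(x,\rho)$ satisfies

$$\|\nabla\psi\|_{L^2(Q(x,\vartheta\rho))}\le\tfrac\vartheta2\|\nabla\psi\|_{L^2(Q(x,\rho))}.\tag{2.16}$$

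By regularity up to a flat boundary, solutions of the homogeneous Lamé system in $Q(0,1)$ with zero traction on the base satisfy this inequality with the factor $C\vartheta^{3/2}$. Fix $\vartheta$ so that $C\vartheta^{3/2}\le\vartheta/4$.

Suppose that the claim fails for some $\delta$ along a sequence $N\to\infty$. Rescale the boxes to $Q(0,1)$, and normalize the offending fields $\psi_N$ to have mean zero and gradient of norm one. The rescaled meshes are shape-regular, with grid spacing $h/\rho\le H\to0$. By Lemma 1.1(a), a weak limit $\psi$ solves the continuous problem. For $\eta$ smooth and compactly supported in $(-1,1)^2\times[0,1)$, Lemma 1.1(b) gives

$$a(\psi_N,\eta^2\psi_N)\to0=a(\psi,\eta^2\psi).$$

By Rellich's theorem and Lemma 2.3, $\eta\psi_N\to\eta\psi$ in $H^1$. Thus $\|\nabla\psi\|_{L^2(Q(0,\vartheta))}\ge\vartheta/2$, which contradicts the choice of $\vartheta$. The claim is proved.

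Now fix $x\in\Gamma_C$ and put $E(\rho)=\rho^{-1}\|\nabla v_h\|_{L^2(Q(x,\rho))}$. Let $\varphi$ be the $a$-orthogonal projection of $v_h$ onto the fields in $V_h$ vanishing on $\Omega\setminus Q(x,\rho)$. By (2.15) and Lemma 2.3, $\|\nabla\varphi\|\le C\Lambda\rho$. Applying (2.16) to $v_h-\varphi$, we obtain

$$E(\vartheta\rho)\le\tfrac12E(\rho)+C\Lambda,\qquad H\le\rho\le1.$$

Since $E(1)\le C\Lambda$, iteration gives $E(\rho)\le C\Lambda$ on $[H,1]$.

By Poincaré's inequality, the means of $v_h$ over $Q(x,\rho)$ and $Q(x,\rho')$ differ by at most $C\Lambda\rho^{1/2}$ when $\rho/2\le\rho'\le\rho$ and $\rho\ge H$. Summing over dyadic scales gives $|(v_h)_{Q(x,H)}|\le C\Lambda$. We now apply (2.13) in the boxes $Q(x,H)$. Because $H=h^{1/2}$,

$$m\le C\Lambda+Ch^{-1/2}H\Lambda\le C\sqrt\delta\,(1+m).$$

Consequently $m\le C\sqrt\delta$ for small $\delta$ and all $N\ge N_0(\delta)$.

*Step 5. Conclusion.* By (2.11) and (2.14), we can fix $\delta$ so small that, for all large $N$,

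$$m\le d_3/2,\qquad|r_i'|<\alpha r_{i,3},\qquad r_{i,3}\ge\tfrac12\delta hg_3.$$

At the tips, $u_h=0$ and the force lies inside the friction cone. At the other nodes of $\Gamma_C$, the force vanishes and $u_{h,3}\ge d_3/2$. Therefore (1.4) holds, and $u_h$ is a discrete solution.

Let $u$ be a weak cluster point. The stars of the tips meet $\Gamma_C$ in a set of area $O(h)$, and the traces converge in $L^2$ along the corresponding subsequence. So $u_3\ge d_3/2$ on $\Gamma_C$. There are $4/h$ tips, so (2.1) gives

$$p(1)=\lim\sum_ir_{i,3}\ge2\delta g_3>0.$$

Thus $p(u_3)>0$, and (1.2) fails. The last assertion follows because $(u_h)$ is bounded in $H^1$. □

For fixed $\lambda$ and $\mu$, let $\alpha_c(n)$ be the supremum of the numbers $b$ with the following property: for every $\alpha<b$ and every configuration $(\Omega,\Gamma_D,\Gamma_C)$ in $\mathbb R^n$ as in Section 1, all quasi-uniform sequences of meshes with $h\to0$ are convergent.

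**Corollary 2.1** *We have $\alpha_c(2)=\infty$, while*

$$\frac{4\sqrt{1-2\nu}}{3+2\nu}\le\alpha_c(3)\le2\sqrt{2(1-\nu)(1-2\nu)},\qquad\lim_{\nu\to1/2}\frac{\alpha_c(3)}{2\sqrt{1-2\nu}}=1.$$

*Proof* The two bounds are $\alpha_0$ and $\alpha_*$ expressed through $\nu$, so everything except the limit follows directly from Theorems 2.1–2.3. If $0<c<2$ and $\lambda/\mu$ is large, condition (ii) of Theorem 2.2 holds for all $\alpha\le c\sqrt{\mu/\lambda}$. Since $\mu/\lambda\sim1-2\nu$ as $\nu\to1/2$, the limit follows. □

**Example 2.1** For $\nu=0.3$ we have $0.70<\alpha_c(3)<1.50$. For $\nu=0.49$, Theorem 2.3 already applies to $\alpha=0.29$. For every $\alpha>0$, it applies to all materials with $\nu$ close enough to $1/2$.

**Remark 2.1** In Theorem 2.3, the rigid translation $u=d$ solves both the continuous and the discrete problems. The spurious solutions therefore coexist with a correct one, and refinement does not remove them. The meshes are specially constructed, with shape-regularity constants depending on $\alpha$ and $\nu$. We do not know whether the unmodified cubic grid is convergent for every $\alpha$, and we have not determined the exact value of $\alpha_c(3)$ for fixed $\nu$.
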